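# Alternating Least Squares with Rank-One Test Tensors: A Superpolynomial Lower Bound for Monotone, Well-Conditioned Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized alternating least squares (ALS) algorithm of Reynolds, Doostan and Beylkin replaces the normal equations by contractions with rank-one test tensors. With enough tests, this lowers the condition number of a step from $\kappa(A)^2$ to about $\kappa(A)$, but the error is no longer monotone. We show that polynomially many real rank-one tests cannot in general avoid this exchange, even if they are chosen with full knowledge of the current factors (but not of the right-hand side). In every sufficiently large dimension $d$ we construct ALS steps of separation rank at most $d^2$, with $\kappa(A)$ arbitrarily large, that have the following property. Any family of fewer than $d^{(\ln d)/2}$ tests that keeps the residual within a factor $1+\eta$ of optimal gives a condition number of at least $K^{-1}\kappa(A)\min\{\kappa(A),\eta^{-1/4}\}$. Here $K=\exp(d^{O(1)})$ is independent of $\kappa(A)$ and $\eta$, and for $0\le\eta\le1$ the bound is attained up to such a factor. In particular, every monotone step of this size squares the condition number. For orthonormal tests we determine exactly how many are needed in the worst case to span the current terms.

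## 1. Introduction

Computations with functions of many variables often rely on the canonical tensor decomposition (CTD),

$$
\mathbf F=\sum_{l=1}^{r}s_l\,\mathbf F_1^l\circ\dots\circ\mathbf F_d^l ,
$$

whose separation rank $r$ is kept small by alternating least squares (ALS) [5]. One step of ALS freezes $d-1$ directions and solves least squares problems $\min\|A\mathbf x-\mathbf b\|$, in which the columns of $A$ are rank-one tensors. The standard step contracts the equations with these same columns. It never increases the error, but its matrix $A^TA$ has condition number $\kappa(A)^2$.

Reynolds, Doostan and Beylkin [15] contract instead with $r'$ random rank-one tensors, the columns of a matrix $R$, and solve $R^TA\mathbf x=R^T\mathbf b$ in the least squares sense. As $r'$ grows, their bound on $\kappa(R^TA)$ tends to $\kappa(A)$ and their bound on the residual tends to the optimal one. A step may now increase the error, so unsuccessful sweeps are discarded. They ask how the test tensors are best chosen. The best outcome would be a small family of tests that keeps the improved conditioning and needs no rejection.

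Later work gives partial answers. For random tests independent of $A$, embedding and injection bounds linear or nearly linear in $r$ are known for fixed $d$ [4, 7]. Exponential dependence on $d$ is necessary for norm preservation by products of random sign vectors [1] and, under a conditioning assumption, for norm estimation from rank-one queries [11]. These lower bounds do not apply to tests built from a known $A$. Indeed, $\tilde O(r/\eta)$ coordinate tests sampled by leverage scores give, with constant probability, a condition number $O(\kappa(A))$ and a residual within a factor $1+\eta$ of optimal, in any dimension [6]. At the other extreme, the QR-based ALS of [12] is monotone and has condition number exactly $\kappa(A)$, but it uses up to $r^{d-1}$ rank-one tests. We know of no earlier result that excludes a monotone step with condition number $\kappa(A)$ and only $O(r)$ tests.

In this paper we exclude every polynomial number of tests. The tests may be arbitrary real rank-one tensors, with arbitrary weights. They may be random and may depend on $A$ in any way, but not on $\mathbf b$. For large $d$ we construct matrices $A$ with $r\le d^2$ for which $r'<d^{(\ln d)/2}$ and a residual factor $1+\eta$ imply

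$$
\kappa(R^TA)\ \ge\ K^{-1}\,\kappa(A)\,\min\{\kappa(A),\ \eta^{-1/4}\}. \tag{1.1}
$$

The factor $K=\exp(d^{O(1)})$ depends only on $d$, while $\kappa(A)$ is arbitrarily large. Monotonicity means $\eta=0$, and then (1.1) gives back the conditioning of the normal equations. On the same matrices, for $0\le\eta\le1$, just $r$ tests attain (1.1) up to the value of $K$, and no number of tests brings the condition number below $\kappa(A)/K$. Thus the exponent of $\kappa(A)$ in [15] is optimal, and with polynomially many tests the loss of monotonicity cannot be avoided.

We also show that $\binom{d+r-2}{d-1}$ orthonormal rank-one tests always suffice for a monotone step with condition number $\kappa(A)$. When every direction has at least $r$ points, this number is optimal among test matrices of norm one that are isometric on the range of $A$.

Section 2 defines the class of ALS steps and expresses monotonicity as the invariance of a subspace. Section 3 contains the construction and the main theorems. Section 4 applies them to the sine function and to a manufactured tensor, which gives (1.1). Section 5 discusses the scope of the results, and Appendix A contains two technical proofs.

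## 2. Notation and Background

### 2.1. Notation

All matrices are real unless stated otherwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\kappa=\sigma_{\max}/\sigma_{\min}$. We update direction $d$ and write $q=d-1$ for the number of frozen directions. A vector in $\mathbb R^{M_1}\otimes\dots\otimes\mathbb R^{M_q}$ has *rank one* if it is a Kronecker product $\boldsymbol\omega_1\otimes\dots\otimes\boldsymbol\omega_q$. A *Khatri–Rao matrix* is a matrix whose columns all have this form.

Throughout, $A$ is a Khatri–Rao matrix with $r$ linearly independent unit columns. We denote its range by $V$, a matrix whose columns are an orthonormal basis of $V$ by $Q$, and the orthogonal projector onto $V$ by $P=QQ^T$.

### 2.2. ALS steps with rank-one tests

**Definition 1.** A *test matrix* is a Khatri–Rao matrix $R$ with $r'$ columns of arbitrary norms. It is *admissible* if $R^TA$ has full column rank. The associated step returns $\mathbf x=(R^TA)^{+}R^T\mathbf b$. For $\mathbf b\notin V$ we set

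$$
1+\eta(R,\mathbf b)=\frac{\|A\mathbf x-\mathbf b\|}{\min_{\mathbf y}\|A\mathbf y-\mathbf b\|},\qquad \eta(R)=\sup_{\mathbf b\notin V}\eta(R,\mathbf b).
$$

The step is *monotone* if $\|A\mathbf x-\mathbf b\|\le\|A\mathbf x_{\rm old}-\mathbf b\|$ for every previous iterate $\mathbf x_{\rm old}$ and every rank-one $\mathbf b$.

Standard ALS is the case $R=A$. The definition also covers randomized ALS, weighted row sampling, and the Kronecker product of orthogonal factors used in [12].

### 2.3. Monotonicity and invariant subspaces

**Lemma 2.** *Let $R$ be admissible, and put $S=RR^T$ and $X=A(R^TA)^+R^T-P$. Then*

$$
\|A\mathbf x-\mathbf b\|^2=\|(I-P)\mathbf b\|^2+\|X\mathbf b\|^2,\qquad (1+\eta(R))^2=1+\|X\|^2, \tag{2.1}
$$

*and*

$$
\|(I-P)SP\|\le\sqrt{3\eta(R)}\,\|S\|. \tag{2.2}
$$

*The step is monotone if and only if $\eta(R)=0$, and this holds if and only if $SV\subset V$.*

*Proof.* Since $A(R^TA)^+R^T=Q(Q^TSQ)^{-1}Q^TS$, we have

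$$
X=Q(Q^TSQ)^{-1}Q^TS(I-P).
$$

Thus $X$ vanishes on $V$ and takes values in $V$, which gives (2.1). Also $Q^TS(I-P)=(Q^TSQ)Q^TX$, so $\|(I-P)SP\|\le\|S\|\min\{1,\|X\|\}$. Since $\|X\|^2=\eta(R)(2+\eta(R))$, this gives (2.2).

Taking $\mathbf x_{\rm old}$ optimal shows that monotonicity is equivalent to $X\mathbf b=0$ for all rank-one $\mathbf b$. These vectors span the whole space, so this means $X=0$. By the formula for $X$, that is equivalent to $SV\subset V$. ∎

## 3. Lower bounds for ALS with rank-one tests

### 3.1. A family of least squares matrices

Fix integers $k\ge1$ and $q\ge3k+1$, and put

$$
n=\binom{3k}{k},\qquad M_1=\dots=M_q=2.
$$

We write $x\lesssim y$ if $x\le\exp((nq)^C)\,y$ for an absolute constant $C$. A product of at most $q$ such factors with a common $C$ is again of this form. The factors never depend on $R$, on $\eta$, or on the parameter $\varepsilon\in(0,1/2]$ introduced below.

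Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb R^2$. For $I\subset\{1,\dots,q\}$, let $\mathbf e_I$ be the product with factor $\mathbf e_1$ in the directions of $I$ and $\mathbf e_0$ in the others. The vectors $\mathbf e_I$ with $|I|=j$ span *level* $j$. We call level $j$ *wide* if $\binom qj\ge n$. The wide levels form an interval of $p\le q$ integers. This interval contains $k,\dots,2k$ and does not contain $0$.

Put $\xi(I)=\sum_{i\in I}2^{-i}$, and consider the rank-one vectors

$$
\mathbf a(s,t)=\bigotimes_{i=1}^q\bigl(\mathbf e_0+t\,e^{s2^{-i}}\mathbf e_1\bigr)=\sum_I t^{|I|}e^{s\xi(I)}\mathbf e_I .
$$

The columns of $A_\varepsilon$ are the following vectors, normalized to unit length:

- $\mathbf a(s,t)$ for $s\in\{-\varepsilon,\varepsilon,1,2,\dots,n-2\}$ and $t\in\{1,\dots,p\}$;
- $\mathbf e_I$ for all $I$ whose level is not wide.

Their number is $r=\sum_{j}\min\{n,\binom qj\}\le(q+1)n$. The span contains $n$ curves of rank-one tensors, two of which merge as $\varepsilon\to0$.

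To describe the span uniformly in $\varepsilon$, define

$$
\mathbf f(x)=\Bigl(\cosh\varepsilon x,\ \frac{\sinh\varepsilon x}{\varepsilon},\ e^{x},\dots,e^{(n-2)x}\Bigr)^T\in\mathbb R^n,\qquad \mathbf f_I=\mathbf f(\xi(I)).
$$

Let $\Phi_j$ be the $\binom qj\times n$ matrix with rows $\mathbf f_I^T$, $|I|=j$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *We have $\|\mathbf f_I\|\lesssim1$. For every family $\mathcal I$ of at most $n$ distinct sets and all real coefficients $c_I$,*

$$
\max_{I\in\mathcal I}|c_I|\lesssim\Bigl\|\sum_{I\in\mathcal I}c_I\mathbf f_I\Bigr\|.
$$

Let $Y_\varepsilon$ be block diagonal, with block $\Phi_j$ on each wide level and an identity block on each other level. Let $D$ be the $r\times r$ diagonal matrix with entry $\varepsilon$ at the position of the second column of each wide block, and entry $1$ elsewhere.

**Lemma 4.** *There is a square matrix $W$ with $A_\varepsilon=Y_\varepsilon DW$ and*

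$$
\|Y_\varepsilon\|,\ \ \sigma_{\min}(Y_\varepsilon)^{-1},\ \ \|W\|,\ \ \|W^{-1}\|\ \lesssim1 .
$$

*Consequently $\sigma_{\min}(A_\varepsilon)\lesssim\varepsilon$ and $\varepsilon^{-1}\lesssim\kappa(A_\varepsilon)\lesssim\varepsilon^{-1}$. The range of $A_\varepsilon$ is the direct sum, over all levels $j$, of the ranges of the matrices $\Phi_j$.*

No rank-one test is nearly orthogonal to all columns of $A_\varepsilon$. This is a quantitative form of unextendibility in the sense of [3], although the columns here are not orthogonal.

**Lemma 5.** *Every test matrix satisfies $\|R\|\lesssim\|R^TA_\varepsilon\|$.*

*Proof.* Let $\boldsymbol\omega=\bigotimes_i(\omega_{i0}\mathbf e_0+\omega_{i1}\mathbf e_1)$ be a column of $R$, and consider the polynomial

$$
\langle\boldsymbol\omega,\mathbf a(1,t)\rangle=\prod_{i=1}^q\bigl(\omega_{i0}+t\,e^{2^{-i}}\omega_{i1}\bigr).
$$

The Euclidean norm of its coefficients is its quadratic mean on the unit circle, which is at least its geometric mean. By Jensen's formula, the latter equals

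$$
\prod_i\max\{|\omega_{i0}|,e^{2^{-i}}|\omega_{i1}|\}\ge2^{-q/2}\|\boldsymbol\omega\|.
$$

The coefficient of $t^j$ is $\sum_{|I|=j}e^{\xi(I)}\langle\boldsymbol\omega,\mathbf e_I\rangle$. On a wide level this is an entry of $DY_\varepsilon^T\boldsymbol\omega$. On any other level it is a combination of fewer than $n$ such entries, with coefficients at most $e$. Hence

$$
\|\boldsymbol\omega\|\lesssim\|DY_\varepsilon^T\boldsymbol\omega\|\lesssim\|A_\varepsilon^T\boldsymbol\omega\|.
$$

Summing squares over the columns gives $\|R\|\le\|R\|_F\lesssim\|R^TA_\varepsilon\|_F\le\sqrt r\,\|R^TA_\varepsilon\|$. ∎

### 3.2. The structure of nearly monotone steps

For a real rank-one vector $\boldsymbol\omega$, the product $\langle\boldsymbol\omega,\mathbf e_I\rangle\langle\boldsymbol\omega,\mathbf e_J\rangle$ depends only on $I\cup J$ and $I\cap J$. The entries of $S=RR^T$ therefore satisfy

$$
S_{I,J}=S_{I\cup J,\ I\cap J}. \tag{3.1}
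$$

Let $S^{(u,j)}$ denote the block of $S$ with rows on level $u$ and columns on level $j$. We also use the addition formula

$$
\mathbf g^T\mathbf f(x+y)=\mathbf f(x)^T\,\Gamma(\mathbf g)\,\mathbf f(y),\qquad
\Gamma(\mathbf g)=\begin{bmatrix}g_1&g_2\\ g_2&\varepsilon^2g_1\end{bmatrix}\oplus\operatorname{diag}(g_3,\dots,g_n), \tag{3.2}
$$

which holds for every $\mathbf g\in\mathbb R^n$.

The following lemma is the main step. Together, (3.1) and the invariance of $V$ leave only two possible contributions on level $k$. One has the form produced by standard ALS, and the other is a multiple of the identity.

**Lemma 6.** *Let $A=A_\varepsilon$, let $R$ be a test matrix with $\|R\|=1$, and put $\theta=\|(I-P)SP\|$. There are $\mathbf g\in\mathbb R^n$ with $\|\mathbf g\|\lesssim1$ and $\lambda\in\mathbb R$ such that*

$$
\bigl\|S^{(k,k)}-\Phi_k\Gamma(\mathbf g)\Phi_k^T-\lambda\,\mathrm{Id}\bigr\|\lesssim\theta .
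$$

*Proof.* By Lemma 4, $P$ is block diagonal, and its block on level $j$ projects onto the range of $\Phi_j$.

*Disjoint pairs.* The vector $\mathbf e_\emptyset$ lies in $V$. Write the level-$2k$ part of $PS\mathbf e_\emptyset$ as $\Phi_{2k}\mathbf g$. Its norm is at most $1$ and level $2k$ is wide, so $\|\mathbf g\|\lesssim1$. Moreover,

$$
|S_{U,\emptyset}-\mathbf g^T\mathbf f_U|\le\theta\qquad\text{for }|U|=2k.
$$

For $|I|+|J|=2k$ define

$$
Z_{I,J}=S_{I,J}-\mathbf g^T\mathbf f\bigl(\xi(I)+\xi(J)\bigr)=S_{I,J}-\mathbf f_I^T\Gamma(\mathbf g)\mathbf f_J .
$$

Since $\xi(I)+\xi(J)=\xi(I\cup J)+\xi(I\cap J)$, the array $Z$ also satisfies (3.1). Put

$$
\zeta_j=\max\{|Z_{I,J}|:\ |I|+|J|=2k,\ |I\cap J|<j\}.
$$

We have shown that $\zeta_1\le\theta$.

*A local relation.* Let $1\le j\le k$ and $u=2k-j$. The columns of $\Phi_j$ lie in $V$. Hence $S^{(u,j)}\Phi_j$ is within $\theta\|\Phi_j\|$ of a matrix whose columns lie in the range of $\Phi_u$. The same then holds for

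$$
Z^{(u,j)}\Phi_j=S^{(u,j)}\Phi_j-\Phi_u\Gamma(\mathbf g)\Phi_j^T\Phi_j.
$$

Reading this row by row, we obtain a single $n\times n$ matrix $T$ such that

$$
\Bigl\|\sum_{|J|=j}Z_{I,J}\mathbf f_J-T\mathbf f_I\Bigr\|\lesssim\theta\qquad\text{for all }|I|=u.
$$

In this sum, every term with $J\not\subset I$ has $|I\cap J|<j$, so its coefficient is at most $\zeta_j$ in absolute value.

Let $I_0,\dots,I_n$ be any distinct sets of size $u$. By Lemma 3, the vectors $\mathbf f_{I_1},\dots,\mathbf f_{I_n}$ form a basis, and there is a relation $\sum_{s=0}^n\alpha_s\mathbf f_{I_s}=0$ with $\alpha_0=1$ and $|\alpha_s|\lesssim1$. This relation eliminates $T$ and gives

$$
\Bigl\|\sum_{s=0}^n\alpha_s\sum_{J\subset I_s,\ |J|=j}Z_{I_s,J}\,\mathbf f_J\Bigr\|\lesssim\theta+\zeta_j . \tag{3.3}
$$

*Intersections of size $j<k$.* Fix $J_0\subset I_0$ with $|J_0|=j$ and $|I_0|=u$. Choose a set $\Omega\supset I_0$ of $3k+1$ directions and an element $i\in J_0$. Since $k\le u\le2k$, the set $\Omega\setminus\{i\}$ has $\binom{3k}{u}\ge n$ subsets of size $u$. Take $I_1,\dots,I_n$ among them.

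Every $J$ that occurs in (3.3) lies in $\Omega$. The number of distinct such sets is therefore at most

$$
\binom{3k+1}{j}\le\binom{3k+1}{k-1}=\frac{k(3k+1)}{(2k+1)(2k+2)}\,n\le n .
$$

Only $I_0$ contains $J_0$, so the coefficient of $\mathbf f_{J_0}$ in (3.3) is $Z_{I_0,J_0}$. Lemma 3 gives $|Z_{I_0,J_0}|\lesssim\theta+\zeta_j$. By (3.1), every entry with $|I\cap J|=j$ equals an entry of this form. Thus $\zeta_{j+1}\lesssim\theta+\zeta_j$, with a factor independent of $j$. After $k-1\le q$ steps we obtain $\zeta_k\lesssim\theta$. This bounds all off-diagonal entries of $Z^{(k,k)}$.

*The diagonal.* Now take $j=u=k$. Since $\binom qk\ge n+1$, any two distinct sets $I_0,I_n$ of size $k$ can be completed to a family $I_0,\dots,I_n$. The sum in (3.3) is then $\sum_s\alpha_sZ_{I_s,I_s}\mathbf f_{I_s}$. Subtracting $Z_{I_n,I_n}\sum_s\alpha_s\mathbf f_{I_s}=0$, we get

$$
\Bigl\|\sum_{s=0}^{n-1}\alpha_s\,(Z_{I_s,I_s}-Z_{I_n,I_n})\,\mathbf f_{I_s}\Bigr\|\lesssim\theta .
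$$

Only $n$ vectors remain, so Lemma 3 gives $|Z_{I_0,I_0}-Z_{I_n,I_n}|\lesssim\theta$. Let $\lambda$ be any diagonal entry of $Z^{(k,k)}$. All entries of $Z^{(k,k)}-\lambda\,\mathrm{Id}$ are then $\lesssim\theta$ in absolute value, and this matrix has order at most $2^q$. ∎

### 3.3. Bounding the condition number from below

The identity on level $k$ has rank $\binom qk$, whereas each test adds at most one to the rank of $S$. A small family of tests must therefore have $\lambda$ close to zero. This use of rank follows the partial derivative method of Nisan and Wigderson [14].

**Theorem 7.** *There is an absolute constant $C$ such that the following holds. Let $k\ge1$, $q\ge3k+1$, $n=\binom{3k}k$ and $K=\exp((nq)^C)$. For $0<\varepsilon\le1/2$, the matrix $A=A_\varepsilon$ has $r\le(q+1)n$ columns and satisfies $K^{-1}\le\varepsilon\,\kappa(A)\le K$. Moreover:*

*(a) Every admissible test matrix satisfies $\kappa(R^TA)\ge K^{-1}\kappa(A)$.*

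*(b) Every admissible test matrix with $r'<\binom qk-n$ columns satisfies*

$$
\kappa(R^TA)\ge K^{-1}\kappa(A)\min\{\kappa(A),\ \eta(R)^{-1/4}\}.
$$

*In particular, if its step is monotone, then $\kappa(R^TA)\ge K^{-1}\kappa(A)^2$.*

*(c) For every $\eta\in[0,1]$ there is an admissible test matrix with $r$ columns such that $\eta(R)\le\eta$ and*

$$
\kappa(R^TA)\le K\,\kappa(A)\min\{\kappa(A),\ \eta^{-1/4}\}.
$$

*Proof.* The bounds on $\kappa(A)$ are in Lemma 4. In (a) and (b) we may scale $R$ so that $\|R\|=1$, and then $\sigma_{\max}(R^TA)\gtrsim1$ by Lemma 5. Part (a) follows from $\sigma_{\min}(R^TA)\le\sigma_{\min}(A)\lesssim\varepsilon$.

For (b), take $\mathbf g$ and $\lambda$ from Lemma 6. The matrix $S^{(k,k)}-\Phi_k\Gamma(\mathbf g)\Phi_k^T$ has rank at most $r'+n<\binom qk$, so it has a unit null vector. Applying the estimate of Lemma 6 to this vector gives $|\lambda|\lesssim\theta$. Hence

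$$
\bigl\|S^{(k,k)}-\Phi_k\Gamma(\mathbf g)\Phi_k^T\bigr\|\lesssim\theta. \tag{3.4}
$$

Let $\mathbf h$ be the second column of $(\Phi_k^T\Phi_k)^{-1}$, and let $\mathbf v=\Phi_k\mathbf h$, regarded as a vector of $V$ on level $k$. Then $\|\mathbf v\|\lesssim1$, and $\Phi_k^T\mathbf v$ is the second coordinate vector of $\mathbb R^n$. By (3.2) and (3.4),

$$
\|R^T\mathbf v\|^2=\mathbf v^TS^{(k,k)}\mathbf v\lesssim|\Gamma(\mathbf g)_{22}|+\theta\lesssim\varepsilon^2+\theta .
$$

Write $\mathbf v=A\mathbf y=Y_\varepsilon DW\mathbf y$. Since $Y_\varepsilon$ is injective, one entry of $W\mathbf y$ equals $h_2/\varepsilon$. Also $h_2\ge\|\Phi_k\|^{-2}\gtrsim1$. Therefore $\|\mathbf y\|\gtrsim1/\varepsilon$, and

$$
\sigma_{\min}(R^TA)\le\frac{\|R^T\mathbf v\|}{\|\mathbf y\|}\lesssim\varepsilon\sqrt{\varepsilon^2+\theta}.
$$

By (2.2), $\theta\le\sqrt{3\eta(R)}$. This proves (b).

For (c), we test with $R=A_\delta$ for a suitable $\delta\in[\varepsilon,1/2]$. For $0\le x\le1$, the power series give

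$$
0\le\cosh\delta x-1\le\delta^2,\qquad 0\le\frac{\sinh\delta x}{\delta}-x\le\delta^2,
$$

and likewise with $\varepsilon$ in place of $\delta$. Hence $\|Y_\delta-Y_\varepsilon\|\lesssim\delta^2$. Let the columns of $Q_\delta$ be an orthonormal basis of the range of $A_\delta$. By Lemma 4, there is a number $K_0$ with $2\le K_0\lesssim1$, independent of $\delta$ and $\varepsilon$, such that

$$
\|(I-P)Q_\delta\|\le K_0\delta^2.
$$

Choose $\delta=\eta^{1/4}/\sqrt{2K_0}\le1/2$. If $\delta<\varepsilon$, take $R=A$, which has $\eta(R)=0$. Otherwise take $R=A_\delta$. Then $\|(I-P)Q_\delta\|\le\sqrt\eta/2\le1/2$, so the singular values of the square matrix $Q_\delta^TQ$ lie in $[1/2,1]$. It follows that $R$ is admissible and $\kappa(R^TA)\le2\kappa(A_\delta)\kappa(A)$. Furthermore,

$$
X=Q(Q_\delta^TQ)^{-1}Q_\delta^T(I-P),
$$

so $\|X\|\le\sqrt\eta$, and $\eta(R)\le\eta$ by (2.1). In both cases $\kappa(R^TA)\lesssim\kappa(A)/\max\{\varepsilon,\delta\}$, which proves (c). ∎

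### 3.4. Random tests and a fixed right-hand side

The residual bound of [15] holds with high probability for each fixed $\mathbf b$. This is weaker than a bound on $\eta(R)$, but the lower bound still applies.

**Theorem 8.** *In the setting of Theorem 7, with $C$ large enough, let $R$ be a random test matrix with fewer than $\binom qk-n$ columns. Its distribution may depend on $A$. There is a fixed rank-one vector $\mathbf b\notin V$ such that, with probability at least $0.9$, either $R$ is not admissible or*

$$
\kappa(R^TA)\ge K^{-1}\kappa(A)\min\{\kappa(A),\ \eta(R,\mathbf b)^{-1/4}\}.
$$

*Proof.* Let $\mathbf b=\mathbf b_1\otimes\dots\otimes\mathbf b_q$, with factors uniform on the unit circle, independent of each other and of $R$. Regard a fixed vector $\mathbf w\ne0$ as a matrix with two rows. Its largest singular value is at least $\|\mathbf w\|/\sqrt2$. Contraction with $\mathbf b_1$ therefore leaves a vector of norm at least $\|\mathbf w\|\,|\cos\phi|/\sqrt2$, where $\phi$ is a uniform angle. Since $\mathbb P\{|\cos\phi|<t\}\le t$, contracting the directions in turn gives

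$$
\mathbb P\bigl\{|\langle\mathbf w,\mathbf b\rangle|\ge(t/\sqrt2)^q\|\mathbf w\|\bigr\}\ge1-qt .
$$

The subspace $V$ is proper, so letting $t\to0$ shows that $\mathbf b\notin V$ almost surely.

Fix an admissible $R$. Take for $\mathbf w$ a leading right singular vector of $X$, and put $t=1/(10q)$. With probability at least $0.9$, we have $\|X\mathbf b\|\ge(15q)^{-q}\|X\|$. By (2.1), the bound $\|(I-P)\mathbf b\|\le1$, and the concavity of $z\mapsto\sqrt{1+z}-1$, this implies

$$
\eta(R,\mathbf b)\ge(15q)^{-2q}\,\eta(R).
$$

On this event Theorem 7(b) gives the stated inequality, after enlarging $C$. Averaging over $R$ and applying Fubini's theorem yields a fixed $\mathbf b$. ∎

**Remark 9.** The tests must not be allowed to depend on $\mathbf b$. By Carathéodory's theorem, some $r(r+3)/2$ weighted rows reproduce both $A^TA$ and $A^T\mathbf b$. For that particular $\mathbf b$, they give the exact solution with condition number $\kappa(A)$.

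### 3.5. The exact number of orthonormal tests

With sufficiently many tests, monotonicity and condition number $\kappa(A)$ can be had together. Call a test matrix *isometric* for $A$ if

$$
\|R\|=\sigma_{\min}(R^TQ)=1 .
$$

Then $I-S$ is positive semidefinite and its quadratic form vanishes on $V$, so $S$ fixes $V$ pointwise. The step is therefore monotone, and $R^TA$ has the same singular values as $A$. Orthonormal tests whose span contains $V$, such as those of [12], are isometric.

For $\alpha\in\mathbb Z^q$ write $|\alpha|=\sum_i\alpha_i$, and define

$$
N(r;M_1,\dots,M_q)=\#\{\alpha\in\mathbb Z^q:\ 0\le\alpha_i<M_i,\ |\alpha|\le r-1\}.
$$

If all $M_i\ge r$, this number equals $\binom{q+r-1}{q}$. The construction below uses a tree of orthogonal factorizations, as in [2], and exploits the triangular structure at each node.

**Theorem 10.** *Let $q\ge1$, $1\le r\le\prod_iM_i$ and $N=N(r;M_1,\dots,M_q)$.*

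*(a) The range of every Khatri–Rao matrix with $r$ columns lies in the span of at most $N$ orthonormal rank-one vectors.*

*(b) There is a Khatri–Rao matrix with $r$ independent unit columns for which every isometric test matrix has at least $N$ columns.*

*Proof.* For (a) we use induction on $q$, allowing dependent columns. The case $q=1$ is clear. Write the columns as $\mathbf u_l\otimes\mathbf z_l$ with $\mathbf u_l\in\mathbb R^{M_1}$, $1\le l\le r$, and put $m=\min\{M_1,r\}$. A QR factorization gives orthonormal vectors $\mathbf w_0,\dots,\mathbf w_{m-1}$ such that each $\mathbf u_l$ is a combination of those $\mathbf w_j$ with $j<l$. Hence

$$
V\subset\bigoplus_{j=0}^{m-1}\ \mathbf w_j\otimes\operatorname{span}\{\mathbf z_l:\ l>j\}.
$$

The summands are mutually orthogonal. Applying the induction hypothesis to each of them uses at most $\sum_{j<m}N(r-j;M_2,\dots,M_q)=N$ vectors.

For (b), put $L=\sum_i(M_i-1)$. We may assume $r\le L+1$. Indeed, $N=\prod_i M_i$ already for $r=L+1$, and for larger $r$ we append independent coordinate vectors. Let $\mathbf e_\alpha$ denote the coordinate vectors, and consider

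$$
\mathbf c(t)=\bigotimes_i(1,t,\dots,t^{M_i-1})^T=\sum_{j=0}^Lt^j\mathbf v_j,\qquad \mathbf v_j=\sum_{|\alpha|=j}\mathbf e_\alpha .
$$

For $h>0$, the vectors $\mathbf c(h),\mathbf c(2h),\dots,\mathbf c(rh)$ are independent. As $h\to0$, their divided differences converge to $\mathbf v_0,\dots,\mathbf v_{r-1}$.

Suppose that for every $h$ their span has an isometric test matrix with fewer than $N$ columns. A subsequence of the matrices $RR^T$ converges as $h\to0$. The limit $S$ has rank less than $N$, and $H=I-S$ is positive semidefinite with $H\mathbf v_j=0$ for $j<r$. As in (3.1), both $S$ and the identity, and hence $H$, satisfy

$$
H_{\alpha,\beta}=H_{\alpha\vee\beta,\ \alpha\wedge\beta},
$$

where $\vee$ and $\wedge$ denote the entrywise maximum and minimum.

We show by induction on $j<r$ that $H\mathbf e_\alpha=0$ whenever $|\alpha|=j$. If $\alpha\ne\beta$ and $|\alpha|=|\beta|=j$, then $|\alpha\wedge\beta|<j$, so $H_{\alpha,\beta}=0$ by the induction hypothesis. Therefore $H_{\alpha,\alpha}=\mathbf e_\alpha^TH\mathbf v_j=0$, and positive semidefiniteness gives $H\mathbf e_\alpha=0$. Thus $S$ fixes $N$ independent vectors, which contradicts its rank. ∎

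## 4. Examples

### 4.1. Sine function

The first test problem of [15] is $\sin(z_1+\dots+z_d)$, which has representations with $d$ terms [5, 13]. One of them is

$$
\sin(z_1+\dots+z_d)=\frac{2^{d-1}}{d}\sum_{l=0}^{d-1}(-1)^l\prod_{i=1}^d\cos(z_i-\phi_l),\qquad \phi_l=\frac{(2l+1)\pi}{2d}. \tag{4.1}
$$

To verify (4.1), expand the cosines into exponentials. A term with $j$ negative frequencies acquires the factor $\sum_le^{2\pi\mathrm i\,jl/d}$, which vanishes unless $j=0$ or $j=d$. The two remaining terms give $\cos(z_1+\dots+z_d-\pi/2)$.

Sample each variable at $M\ge3$ equispaced points of $[0,2\pi)$, and let $A$ be the matrix of an ALS step at (4.1), with $d\ge2$. On this example an exponential number of tests is needed even if the isometry condition of Section 3.5 is greatly relaxed.

**Proposition 11.** *If an admissible test matrix for this $A$ satisfies $\|R\|\le\mu\,\sigma_{\min}(R^TQ)$, then $r'\ge2^{d-1}/\mu^2$.*

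*Proof.* The normalized samples $\mathbf c$ and $\mathbf s$ of the cosine and sine are orthonormal. The columns of $A$ are the $q$-th tensor powers of $q+1$ pairwise nonparallel vectors in their plane, so they span all symmetric tensors over that plane. Hence the complexification of $V$ contains the unit vector $\mathbf w^{\otimes q}$, where $\mathbf w=(\mathbf c+\mathrm i\mathbf s)/\sqrt2$. Every real vector $\boldsymbol\omega_i$ satisfies $|\boldsymbol\omega_i^T\mathbf w|^2\le\|\boldsymbol\omega_i\|^2/2$. Therefore

$$
\sigma_{\min}(R^TQ)^2\le\|R^T\mathbf w^{\otimes q}\|^2\le2^{-q}\|R\|_F^2\le2^{-q}r'\|R\|^2 .\qquad∎
$$

The small overlap of this tensor with real rank-one tensors is well known; see [10]. Unlike Theorem 7, the proposition needs a bound on $\|R\|$.

### 4.2. A manufactured tensor

We now choose the parameters of Section 3.1 so that the separation rank is polynomial in the dimension.

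**Corollary 12.** *For all sufficiently large $d$, there are a number $K=\exp(d^{O(1)})$ and Khatri–Rao matrices $A$ with $d-1$ directions of size two, $r\le d^2$ columns and arbitrarily large $\kappa(A)$, such that (1.1) holds with $\eta=\eta(R)$ for every admissible test matrix with $r'<d^{(\ln d)/2}$ columns.*

*One of these matrices has $\log\kappa(A)=d^{O(1)}$ and the following property: every admissible test matrix with*

$$
\eta(R)\le\kappa(A)^{-4}\qquad\text{and}\qquad\kappa(R^TA)<\kappa(A)^{2-1/d}
$$

*has at least $d^{(\ln d)/2}$ columns.*

*Proof.* Take $k=\lfloor\log_7d\rfloor$. For large $d$ we have $q\ge3k+1$. Also $n\le(27/4)^k\le d$, so $r\le d^2$ and $K=\exp(d^{O(1)})$. Since $\ln7<2$,

$$
\binom{d-1}{k}-n\ \ge\ \Bigl(\frac{d-1}{k}\Bigr)^k-d\ =\ d^{(1-o(1))\log_7d}\ \ge\ d^{(\ln d)/2}
$$

for large $d$. The first statement is now Theorem 7(b).

For the second, take $\varepsilon=K^{-d-1}$, so that $K^d\le\kappa(A)\le K^{d+2}$. If $\eta(R)\le\kappa(A)^{-4}$ and $r'<d^{(\ln d)/2}$, then $\kappa(R^TA)\ge\kappa(A)^2/K\ge\kappa(A)^{2-1/d}$. ∎

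Thus, if the exponent of $\kappa(A)$ is to stay bounded away from two, a number of tests polynomial in $d$, $r$, $\log\kappa(A)$ and $\log(1/\eta)$ does not suffice. By Theorem 8, the same holds for random tests that must succeed with probability at least $1/2$ for each fixed right-hand side. In particular, no choice of real rank-one tests replaces the factor $1/\eta$ of leverage score sampling by a power of $\log(1/\eta)$ while keeping its conditioning and a polynomial dependence on $d$ and $r$.

## 5. Discussion and conclusions

The loss of monotonicity in randomized ALS is not caused by the randomness of the tests, by their distribution, or by their independence from the current factors. On the matrices constructed here, every monotone step with polynomially many real rank-one tests has the conditioning of the normal equations, up to a factor depending only on the dimension. Allowing a relative excess residual $\eta$ gives the sharp intermediate order $\kappa(A)\,\eta^{-1/4}$ for $\kappa(A)^{-4}\le\eta\le1$.

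These are worst-case statements about one step in exact arithmetic. We do not show that ALS reaches these factors from a random start. The factor $K$ is large, so the results identify exponents and do not predict behavior at a particular floating point precision.

The class of methods also matters. Identity (3.1) uses real tests, and the proof does not cover complex ones. Tests of higher separation rank escape the bound, as $R=Q$ shows. So does general preconditioning of the contracted equations, which [15] suggests as an alternative. The lower bound gives a reason to prefer such an approach when monotonicity is required.

For isometric tests, Theorem 10 gives the exact worst-case count. For unrestricted real rank-one tests, a gap remains between the quasi-polynomial lower bound of Corollary 12 and the binomial upper bound. We do not know whether exponentially many tests are necessary.

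## 6. Appendix A

We use the Harish-Chandra–Itzykson–Zuber formula [8, 9]. For real $s_1,\dots,s_n$ and $x_1,\dots,x_n$, it states that

$$
\det\bigl(e^{s_lx_m}\bigr)_{l,m=1}^n=\frac{\Delta(s)\Delta(x)}{\prod_{j=1}^{n-1}j!}\int_{\mathrm U(n)}\exp\Bigl(\sum_{l,m}s_lx_m|U_{lm}|^2\Bigr)\,dU,
$$

where $\Delta(x)=\prod_{l<m}(x_m-x_l)$ and $dU$ is the Haar probability measure on the unitary group.

*Proof of Lemma 3.* On $[0,1]$ the entries of $\mathbf f$ are at most $e^n$, which gives the first claim. For the second, we may enlarge $\mathcal I$ to exactly $n$ sets. Their nodes $x_m=\xi(I_m)$ lie in $[0,1]$ and are at least $2^{-q}$ apart, so $|\Delta(x)|\ge2^{-qn^2}$.

Take $s=(-\varepsilon,\varepsilon,1,\dots,n-2)$. One difference between these numbers is $2\varepsilon$, one is $1-\varepsilon\ge1/2$, and all others are at least $1$. Hence $|\Delta(s)|\ge\varepsilon$. The exponent in the integral is at least $-\varepsilon\ge-1/2$.

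Let $G$ be the matrix with columns $\mathbf f(x_m)$. Passing from $e^{\pm\varepsilon x}$ to the first two entries of $\mathbf f$ divides the determinant by $2\varepsilon$, so

$$
|\det G|=\frac{|\det(e^{s_lx_m})|}{2\varepsilon}\ge\tfrac14\,2^{-qn^2}n^{-n^2}.
$$

Since $\|G\|\le ne^n$, we conclude that $\sigma_{\min}(G)\ge|\det G|/\|G\|^{n-1}\gtrsim1$. ∎

*Proof of Lemma 4.* On a wide level, $\Phi_j$ contains $n$ rows $\mathbf f_I^T$, so $\sigma_{\min}(\Phi_j)\gtrsim1$ by Lemma 3. Also $\|\Phi_j\|\lesssim1$. This proves the bounds on $Y_\varepsilon$.

Next we express the unnormalized columns of $A_\varepsilon$ in terms of the columns of $Y_\varepsilon D$, using $e^{\pm\varepsilon x}=f_1(x)\pm\varepsilon f_2(x)$. List first the coordinates and columns belonging to levels that are not wide. The coefficient matrix is then block upper triangular. Its first diagonal block is the identity. Up to permutations, its second diagonal block is

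$$
\bigl(t^j\bigr)_{j\text{ wide},\ 1\le t\le p}\ \otimes\ \left(\begin{bmatrix}1&1\\-1&1\end{bmatrix}\oplus I_{n-2}\right).
$$

The wide levels are consecutive, so $(t^j)$ is a Vandermonde matrix times a nonsingular diagonal matrix. It is an integer matrix of order at most $q$, with entries at most $q^q$. By Cramer's rule, its inverse has norm $\lesssim1$. The entries of the off-diagonal block are at most $q^qe^n$, and the norms of the unnormalized columns lie between $1$ and $2^qq^qe^n$. Absorbing the normalization into the coefficient matrix gives $W$, with $\|W\|,\|W^{-1}\|\lesssim1$.

The bounds on the singular values of $A_\varepsilon$ follow because $\|D\|=1$ and $\sigma_{\min}(D)=\varepsilon$. Finally, on a level that is not wide, the rows of $\Phi_j$ are independent by Lemma 3, so its range is the whole level. Thus the range of $Y_\varepsilon$, which equals that of $A_\varepsilon$, is the direct sum of the ranges of all the $\Phi_j$. ∎
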